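# A Short Proof that Metaquerying with Confidence is $NP^{PP}$-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

A metaquery is a rule template whose predicate variables are to be replaced by relations of a database. Angiulli, Ben-Eliyahu-Zohary, Ianni and Palopoli proved that, under each of their three instantiation types, it is $NP^{PP}$-complete to decide whether some instantiation has confidence above a given threshold. We give a simpler proof, which starts from the definitions of the complexity classes and the standard simulation of polynomial time by circuits. One reduction serves all three types. It uses the threshold $1/2$ and a fixed database with two constants and six tuples. A variant shows that the problem remains $NP^{PP}$-complete for acyclic metaqueries, when the head counts in the hypergraph (as in the original definition) and the database and threshold belong to the input.

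## 1 Introduction

Many regularities in a database involve several tables at once. Metaquerying looks for them by fixing the shape of a rule and leaving its relation names open. For instance, the metaquery

$$R(X,Z)\leftarrow P(X,Y),\,Q(Y,Z)$$

may be answered by the rule

$$\mathit{livesIn}(X,Z)\leftarrow \mathit{worksFor}(X,Y),\ \mathit{basedIn}(Y,Z).$$

Such a rule seldom holds without exception, so answers are graded by *plausibility indices*. The index of interest here is *confidence*, the proportion of the solutions of the body for which the head holds too.

Ben-Eliyahu-Zohary and Gudes [4] showed that metaquerying is *NP*-hard. Angiulli, Ben-Eliyahu-Zohary, Ianni and Palopoli [2] distinguished three types of instantiation and classified many of the resulting problems. Their main theorem [2, Theorems 3.27–3.29] says that the threshold problem for confidence is $NP^{PP}$-complete for each type. We know of no other proof of it. Our comparisons and theorem numbers refer to the arXiv version of [2].

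The lower bound in [2] starts from a counting version of 3SAT, which is complete by results of Wagner [11] and Torán [9]. There is one reduction for type 0 and another for types 1 and 2. Each uses five relations, one of which grows with the formula, and represents every Boolean variable by a complementary pair. The second also needs a guard relation and an analysis of the ways in which arguments can be permuted or added. The upper bound uses a counting oracle and the equality $NP^{\#P}=NP^{PP}$.

Our proof makes three changes.

1. *The three types are made to coincide.* Every relation is ternary and every relation pattern has the form $P(X,X,X)$. Permuting its arguments has no effect, and there is no room to add any. The second reduction and its guard disappear.
2. *The body evaluates a NAND circuit.* The head then tests a single wire. The complementary pairs and the growing relation disappear, and the database and threshold become constants.
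3. *Confidence is compared with the threshold without being computed.* The comparison is the sign of one sum, which is one $PP$ query.

Several ingredients come from earlier work. From [2] we keep the plan of letting predicate variables choose bits between one-tuple relations, while the head selects the accepting assignments. Encoding a circuit gate by gate goes back to Tseitin [10]. Park and Darwiche [8] use that encoding to prove the MAP problem for Bayesian networks $NP^{PP}$-hard, starting from the E-MAJSAT problem of Littman, Goldsmith and Mundhenk [7]. Our starting problem is the circuit form of E-MAJSAT. The signed sums are the GapP functions of Fenner, Fortnow and Kurtz [6], and comparing a ratio with a threshold in $PP$ is familiar from probabilistic inference (see [5]). We prove what we need from these sources, including Torán's characterization of $NP^{PP}$.

Section 2 recalls the definitions. Section 3 proves the main theorem and then adapts the construction to acyclic metaqueries, a case listed as open in [2, Figure 5]. Section 4 summarizes the results.

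## 2 Metaquerying

The notions in this section are those of [2].

### 2.1 Syntax and semantics

A database **DB** consists of a finite domain $D$ and finitely many named relations over $D$, each given by listing its attributes and tuples. A *literal scheme* is an expression $Q(Y_1,\dots,Y_s)$ whose arguments are ordinary variables, not necessarily distinct. It is an *atom* if $Q$ names a relation of arity $s$, and a *relation pattern* if $Q$ is a predicate variable. A *metaquery* **MQ** is an expression

$$L_0\leftarrow L_1,\dots,L_\ell$$

made of literal schemes, with *head* $L_0$ and *body* $L_1,\dots,L_\ell$. It is *pure* if each predicate variable is used with only one arity.

**Definition 2.1** An *instantiation* $\sigma$ replaces each relation pattern of **MQ** by an atom over **DB**, giving the same relation name to patterns with the same predicate variable. The resulting rule is written $\sigma(\mathbf{MQ})$. The instantiation is

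- *type-0* if it keeps every argument list;
- *type-1* if it changes argument lists only by permuting them;
- *type-2* if it changes argument lists only by permuting them and inserting new variables, each of which occurs just once in the resulting rule.

Types 0 and 1 are defined for pure metaqueries only.

### 2.2 Plausibility Indices

For a set $R$ of atoms, let $\mathbf J(R)$ be the set of its *solutions*: the assignments of elements of $D$ to the variables of $R$ that make all its atoms true.

**Definition 2.2** For sets of atoms $R$ and $S$, let $R\uparrow S$ be the proportion of the members of $\mathbf J(R)$ that extend to a member of $\mathbf J(R\cup S)$. It is $0$ when $\mathbf J(R)$ is empty. The *confidence*, *cover* and *support* of a rule $r$ with head atom $h$ and body $B$ are

$$cnf(r)=B\uparrow\{h\},\qquad cvr(r)=\{h\}\uparrow B,\qquad sup(r)=\max_{b\in B}\,(\{b\}\uparrow B).$$

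## 3 Complexity of metaquerying

All reductions are polynomial-time many-one reductions. We use one standard fact without proof: for a fixed polynomial-time predicate, a Boolean circuit computing it on inputs of length $n$ can be constructed in time polynomial in $n$ [3, Chapter 6].

### 3.1 Preliminaries

The results of this subsection are known and do not concern metaqueries. Their proofs are included to make the argument self-contained.

**Definition 3.1** A language $A$ is in $PP$ if there are a polynomial $p$ and a polynomial-time $0/1$-valued function $V$ such that $w\in A$ iff $V(w,y)=1$ for more than half of the strings $y\in\{0,1\}^{p(|w|)}$. The class $NP^{PP}$ consists of the languages accepted in nondeterministic polynomial time with an oracle in $PP$.

**Lemma 3.2** (cf. [6]) *Let $g$ be an integer-valued polynomial-time function, let $p$ be a polynomial, and put $G(w)=\sum_{u\in\{0,1\}^{p(|w|)}}g(w,u)$. Then $\{w: G(w)>0\}$ is in $PP$.*

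**Proof.** Choose a polynomial $s$ such that $K=2^{s(|w|)}$ bounds the absolute value of every term. Draw $u$ and an integer $t\in[-K,K)$ uniformly and independently, and accept if $t<g(w,u)$. For each $u$, exactly $K+g(w,u)$ of the $2K$ values of $t$ lead to acceptance. So the probability of accepting is $\frac12+G(w)/(2K\cdot 2^{p(|w|)})$. □

We apply the lemma to sums indexed by tuples of polynomial size. To do so, encode each tuple by a unique string of a common length, and let the other strings contribute $0$.

**Definition 3.3** A *circuit* $C$ is a Boolean circuit of two-input NAND gates, with input wires $X_1,\dots,X_n,Y_1,\dots,Y_m$ and one further wire for the output of each gate. One of the gate outputs, $Z$, is the output of $C$, and every wire has a directed path to $Z$. For $a\in\{0,1\}^n$, put

$$\mu_C(a)=2^{-m}\,\bigl|\{y\in\{0,1\}^m: C(a,y)=1\}\bigr|.$$

Any Boolean circuit with at least one input can be put in this form in polynomial time. Rewrite it with NAND gates, negate the output twice, and delete everything that has no path to the output. None of these steps changes $\max_a\mu_C(a)$.

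**Proposition 3.4** (cf. [7, 9, 11]) *It is $NP^{PP}$-hard to decide, given a circuit $C$, whether $\mu_C(a)>1/2$ for some $a$.*

**Proof.** Let $L$ be accepted by a nondeterministic polynomial-time machine $M$ with oracle $A\in PP$. Take $V$ and $p$ for $A$ as in Definition 3.1, and let $f(q)=\sum_y V(q,y)$.

A *record* for an input $w$ is an accepting run of $M$ on $w$ in which each oracle query $q_j$ comes with an integer $c_j\in[0,2^{p(|q_j|)}]$ and is answered as though $f(q_j)$ were $c_j$. Records can be recognized in polynomial time, and we pad them to a common length polynomial in $|w|$. Then $w\in L$ iff some record has $c_j=f(q_j)$ for all $j$. As these numbers are integers, that condition is equivalent to

$$1-\sum_j\bigl(f(q_j)-c_j\bigr)^2>0. \tag{1}$$

Read $y\in\{0,1\}^{p(|q_j|)}$ as a binary number. Let $e_j(y)=V(q_j,y)-1$ if $y<c_j$, and $e_j(y)=V(q_j,y)$ otherwise. Then $\sum_y e_j(y)=f(q_j)-c_j$, so the left side of (1) equals

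$$1-\sum_{j,y,y'}e_j(y)\,e_j(y').$$

Apply Lemma 3.2 to inputs $(w,a)$, counting the leading $1$ as a term and making all terms zero when $a$ is not a record for $w$. It shows that the pairs in which $a$ is a record satisfying (1) form a $PP$ language. Let $V'$ be its predicate from Definition 3.1. The reduction maps $w$ to a circuit computing $(a,y)\mapsto V'((w,a),y)$. □

### 3.2 Complexity Measures

Fix an index $I$ and a type $T\in\{0,1,2\}$. The problem $\langle\mathbf{DB},\mathbf{MQ},I,k,T\rangle$ asks whether $I(\sigma(\mathbf{MQ}))>k$ for some type-$T$ instantiation $\sigma$. Here $k\in[0,1)$ is a rational number, written as a quotient of binary integers. We study *combined complexity*, for which **DB**, **MQ** and $k$ all belong to the input.

### 3.3 Combined Complexity

Let $\mathbf{DB}_0$ be the database with domain $\{0,1\}$ and the three ternary relations

$$v_0=\{000\},\qquad v_1=\{111\},\qquad \mathit{nand}=\{001,\ 011,\ 101,\ 110\}.$$

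**Theorem 3.5** *For each $T\in\{0,1,2\}$, the problem $\langle\mathbf{DB},\mathbf{MQ},cnf,k,T\rangle$ is $NP^{PP}$-complete. It remains so when $\mathbf{DB}=\mathbf{DB}_0$ and $k=1/2$.*

**Proof.** *Membership.* Guess a type-$T$ instantiation $\sigma$, which has polynomial size. Let $r=\sigma(\mathbf{MQ})$ have body $B$, and write $k=c/d$ with $d>0$. Give each assignment to the variables of $B$ the weight

- $d-c$, if it satisfies $B$ and extends to satisfy the head;
- $-c$, if it satisfies $B$ and does not so extend;
- $0$, if it does not satisfy $B$.

The head is a single atom, so one scan of its relation decides whether an extension exists. The weights are therefore computable in polynomial time. Their sum is

$$d\cdot|\mathbf J(B)|\cdot\bigl(cnf(r)-k\bigr).$$

This is positive iff $cnf(r)>k$; when $\mathbf J(B)$ is empty, both conditions fail. By Lemma 3.2, one $PP$ query completes the test.

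*Hardness.* We reduce from the problem of Proposition 3.4. Regard the wires of $C$ as ordinary variables. Let $\Gamma_C$ contain the atom $\mathit{nand}(U,U',W)$ for each gate with inputs $U,U'$ and output $W$. With distinct predicate variables $P_1,\dots,P_n$, let $\mathbf{MQ}_C$ be the pure metaquery

$$v_1(Z,Z,Z)\ \leftarrow\ P_1(X_1,X_1,X_1),\ \dots,\ P_n(X_n,X_n,X_n),\ \Gamma_C. \tag{2}$$

All relations of $\mathbf{DB}_0$ are ternary, so no instantiation can insert an argument. Permuting three equal arguments changes nothing. Hence, for every $T$, a type-$T$ instantiation is just a choice of $v_0$, $v_1$ or $\mathit{nand}$ for each $P_i$.

If some $P_i$ becomes $\mathit{nand}$, the body has no solution, because $\mathit{nand}$ contains neither $000$ nor $111$. The confidence is then $0$.

The other instantiations are the maps $\sigma_a:P_i\mapsto v_{a_i}$, one for each $a\in\{0,1\}^n$. Under $\sigma_a$, the body says that $X_i=a_i$ for every $i$ and that every gate is evaluated correctly. So it has exactly one solution for each value $y\in\{0,1\}^m$ of $Y_1,\dots,Y_m$, and this solution satisfies the head iff $C(a,y)=1$. Therefore

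$$cnf(\sigma_a(\mathbf{MQ}_C))=\mu_C(a).$$

Thus some type-$T$ instantiation has confidence above $1/2$ iff $\mu_C(a)>1/2$ for some $a$. □

This completes the proof of the main theorem. To illustrate it, take the circuit with a single gate. Its metaquery is

$$v_1(Z,Z,Z)\leftarrow P(X,X,X),\ \mathit{nand}(X,Y,Z),$$

and replacing $P$ by $v_0$, $v_1$ or $\mathit{nand}$ gives confidence $1$, $1/2$ or $0$, respectively.

**Remark.** Hardness does not depend on allowing a variable to repeat inside a literal scheme. Make $v_0=\{0\}$ and $v_1=\{1\}$ unary, and use the head $v_1(Z)$ and the patterns $P_i(X_i)$. Add a body atom $v_1(E)$ with $E$ new, and write $\mathit{nand}(U,E,W)$ in place of any $\mathit{nand}(U,U,W)$. The maps $\sigma_a$ behave as before.

Type 2 now also allows $P_i(X_i)$ to become a $\mathit{nand}$ atom with two new variables. For any instantiation, let $\omega_i(b)$ count the solutions with $X_i=b$ of the atom replacing $P_i(X_i)$, and let $\omega(a)=\prod_i\omega_i(a_i)$. Each pair $(a,y)$ extends to exactly $\omega(a)$ solutions of the body. The confidence is thus the weighted mean $\sum_a\omega(a)\mu_C(a)/\sum_a\omega(a)$, which is at most $\max_a\mu_C(a)$.

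**Remark.** The fixed threshold depends on giving up 3-CNF formulas. The reductions of [2] realize as a confidence the proportion of assignments that satisfy a 3-CNF formula. Akmal and Williams [1, Theorem 1.4] showed that one can decide in polynomial time whether this proportion exceeds $1/2$.

The same construction gives the other completeness results of [2] for unrestricted metaqueries.

**Corollary 3.6** *Let $T\in\{0,1,2\}$. The problem $\langle\mathbf{DB},\mathbf{MQ},I,0,T\rangle$ is NP-complete for $I\in\{cnf,cvr,sup\}$. So is $\langle\mathbf{DB},\mathbf{MQ},I,k,T\rangle$ for $I\in\{cvr,sup\}$, with $k$ part of the input.*

**Proof.** *Hardness.* Take $n=0$ in (2) and add a copy of the head to the body. Each index is then positive iff the body has a solution, that is, iff $C$ is satisfiable. Circuit satisfiability is *NP*-hard [3].

*Membership.* We use the certificates of [2]. Guess the instantiation and, for support, a body atom. It remains to certify an inequality $R\uparrow S>k$. If $k=0$, one solution of $R\cup S$ suffices. For cover and support, $R$ is a single atom, so $\mathbf J(R)$ can be listed. Guess more than $k|\mathbf J(R)|$ distinct members of it, each with an extension in $\mathbf J(R\cup S)$. □

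### 3.4 The complexity of acyclic metaqueries

**Definition 3.7** ([2]) The hypergraph of a metaquery has the ordinary and predicate variables as vertices. Each literal scheme, the head included, contributes its set of variables as an edge. An edge $e$ is an *ear* if some other edge, its *witness*, contains every vertex that $e$ shares with the other edges. The metaquery is *acyclic* if repeatedly deleting ears and isolated edges removes all the edges.

It is well known that adding an edge which covers all shared vertices makes any hypergraph acyclic. We let the head be that edge.

**Theorem 3.8** *For each $T\in\{0,1,2\}$, the problem $\langle\mathbf{DB},\mathbf{MQ},cnf,k,T\rangle$ is $NP^{PP}$-complete for acyclic metaqueries, with **DB** (of unbounded arity) and $k$ part of the input.*

**Proof.** Membership is given by Theorem 3.5. For hardness, let $C$ have wires $W_1,\dots,W_N$, and put $s=N+3$. Write $x^s$ for the list of $s$ copies of $x$. Over the domain $\{0,1,*\}$, take the relations

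$$v_0=\{0^s,*^s\},\quad v_1=\{1^s,*^s\},\quad \mathit{nand}=\{001,011,101,110,*^3\},\quad h=\{*^N\}$$

and the pure metaquery

$$h(W_1,\dots,W_N)\ \leftarrow\ P_1(X_1^s),\ \dots,\ P_n(X_n^s),\ \Gamma_C,\ v_0(Z^s).$$

The head contains every ordinary variable, and each predicate variable occurs once. So every edge other than that of the head is an ear with the head as witness, and the metaquery is acyclic.

Only $v_0$ and $v_1$ have arity at least $s$, and their arity is exactly $s$. Hence the instantiations of each type are precisely the maps $\sigma_a:P_i\mapsto v_{a_i}$.

In a solution of the body under $\sigma_a$, either all or none of the wires of any given gate carry $*$. Every wire has a path to $Z$, so the same holds for the whole circuit. The all-$*$ assignment is a solution, and it is the only one that satisfies the head. The other solutions are the evaluations of $C$ on the inputs $(a,y)$ with $C(a,y)=0$. The confidence is therefore

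$$\frac{1}{1+2^m\,(1-\mu_C(a))}.$$

It exceeds $k=1/(1+2^{m-1})$ iff $\mu_C(a)>1/2$, and Proposition 3.4 applies. □

The body used here is in general cyclic when taken alone. The theorem makes no claim about the narrower class in which the body must also be acyclic.

## 4 Conclusions

The $NP^{PP}$-hardness of metaquerying comes down to the metaquery (2), whose instantiations fix some inputs of a circuit and whose confidence is the probability that the circuit accepts. The matching upper bound is one guess followed by one sign test. The table lists what we have proved, in each case for combined complexity and all three types. We have not treated the other results of [2] on acyclic and semi-acyclic metaqueries, or those on data complexity.

| Metaqueries | Index | Threshold | Database in the reduction | Complexity |
|---|---|---|---|---|
| General | $cnf$ | input, or $1/2$ | $\mathbf{DB}_0$ | $NP^{PP}$-complete (Th. 3.5) |
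| General | $cnf$, $cvr$, $sup$ | $0$ | $\mathbf{DB}_0$ | *NP*-complete (Cor. 3.6) |
| General | $cvr$, $sup$ | input | $\mathbf{DB}_0$ | *NP*-complete (Cor. 3.6) |
| Acyclic (head included) | $cnf$ | input | three constants, unbounded arity | $NP^{PP}$-complete (Th. 3.8) |
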